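# The price of an unknown class prior in semi-supervised feature selection

Claude

*Autonomous unpublished manuscript*

**Abstract** How many relevant features do we lose by not knowing the class prior? When binary labels are missing at a class-dependent rate, Sechidis and Brown (2018) set all missing labels to 0 or all to 1, and need prior knowledge to choose between the two. We first find the largest correction factor that any valid test can have. It is generically larger than both of theirs, and the same calculation settles their conjecture about discarding unlabelled examples. Our main result removes the prior knowledge. Let $\rho^2$ be the total pairwise $\chi^2$-redundancy of $d$ categorical features. We give a procedure that, in large samples, keeps the nominal false positive rate for every feature and misses on average at most $10\rho$ more features than the optimal test that knows the prior. This holds for all effect sizes and any dependence between the features. For weakly dependent features the loss is of order $\sqrt d$, which no valid procedure can improve, while the earlier strategies lose order $d$ even when given the true prior. Under a symmetry condition, the order $\rho$ is optimal for every feature distribution.

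**Keywords** Semi-supervised · Feature selection · Missing not at random · Minimax testing

## 1 Introduction

Labels are often missing more frequently in one class than in the other. Sechidis and Brown (2018), henceforth SB, studied filter feature selection in this scenario. They showed that replacing every missing label by 0, or every one by 1, preserves the false positive rate of a test of independence. Their main theorem gives the loss of power as a *correction factor* $\kappa$: a sample of $N$ partially labelled examples is worth $\kappa N$ labelled ones. Which replacement is better depends on the class probability, and the user must supply a belief about it.

Two questions remain.

**Q1. Optimality:** *What is the largest correction factor that any test can achieve?*

**Q2. Adaptation:** *How close to it can we get with no knowledge of the class probability?*

The second question is the harder one. When no feature is relevant, the class probability is not identifiable. When all effects are small enough for power to matter, it cannot be estimated consistently. Moreover, an estimate computed from the features under test can inflate their false positive rates.

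### 1.1 Summary of results

**Results with a known class probability** (Sect. 3)

- We compute the correction factor for every constant fill-in value, and for the strategy of ignoring unlabelled examples. SB regarded the latter as intractable. The formula proves their Conjecture 1, with exact thresholds.
- We identify the optimal factor $\kappa^*$ over all valid tests.

**Results without prior knowledge** (Sect. 4)

We count the expected false negatives in excess of those of the optimal test. The answer is governed by the redundancy of the features,

$$\rho=\Big(2\sum_{j=1}^d\sum_{l=1}^d I_2(X_j;X_l)\Big)^{1/2},\tag{1}$$

where $I_2$ is the squared-loss mutual information. For independent binary features, $\rho=\sqrt d$.

| Procedure | Prior knowledge | Worst-case excess false negatives |
|---|---|---|
| Best of the three SB strategies | exact class probability | $\Theta(d)$ |
| Algorithm 1 | none | at most $10\rho$ |
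| Any valid procedure | one of two given values | $\Omega(\sqrt d)$ |
| Any valid impartial procedure (Definition 4) | one of two given values | $\Omega(\rho)$ |

Every row holds for every feature distribution with bounded alphabet sizes. As in SB, the statements are limits as $N\to\infty$ with the features fixed. The constants depend neither on $d$ nor on the dependence between features.

Section 5 applies the analysis to the conditional tests used in Markov blanket discovery.

## 2 Background

### 2.1 Feature selection by testing independence

Let $\mathbf X=(X_1,\dots,X_d)$ be categorical features and $Y$ a binary label. Feature $X_j$ takes $k_j+1$ values with positive probability, where $1\le k_j\le k$. Effects are measured by

$$I_2(X;Y)=\sum_{x,y}\frac{(P(x,y)-P(x)P(y))^2}{2P(x)P(y)},\qquad \lambda_j=2N I_2(X_j;Y).$$

Fix a level $\alpha\in(0,1)$. Let $\tau_j$ be the upper $\alpha$-quantile of $\chi^2_{k_j}$, and put $h_j(\lambda)=\Pr\{\chi^2_{k_j}(\lambda)>\tau_j\}$. When $\lambda_j$ stays bounded, the fully supervised $G$-test and $\chi^2$-test are asymptotically equivalent and have power $h_j(\lambda_j)+o(1)$ (Agresti 2013).

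### 2.2 Semi-supervised data

We observe $N$ independent copies of $(\mathbf X,\tilde Y)$, where $\tilde Y$ is either $Y$ or the token "?". The class-dependent missingness assumption, MAR-C, states that $\tilde Y\perp\!\!\!\perp\mathbf X\mid Y$. Write

$$p=P(\tilde Y=1),\qquad n=P(\tilde Y=0),\qquad m=P(\tilde Y=\,?),$$

and assume all three are positive. The class probability $\pi=P(Y=1)$ can be any number in $[p,1-n]$. The proportion of positives among the unlabelled examples is $q=(\pi-p)/m$. Labels are missing completely at random (MCAR) when $\pi=p/(p+n)$.

We fix the law of $\mathbf X$ and the numbers $p,n,m$, and let $\mathcal P$ be the set of **all** MAR-C laws with these margins. A *procedure* consists of one possibly randomised test per feature for each $N$. Each test may use the whole dataset. We write $\beta_j(P)$ for the probability of selecting $X_j$. Our algorithm is not given the margins, while our lower bounds allow a procedure to know them.

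**Definition 1** (*Valid procedure*) A procedure is valid if $\limsup_N\beta_j(P_N)\le\alpha$ for every $j$ and every sequence $P_N\in\mathcal P$ under which $X_j\perp\!\!\!\perp Y$.

**Definition 2** (*Correction factor*) A test for $X_j$ has correction factor $\kappa=\kappa(\pi,p,n)$ if $\beta_j(P_N)-h_j(\kappa\lambda_j)\to0$ along every sequence in $\mathcal P$ with bounded $\lambda_j$.

### 2.3 Related work

Sechidis et al. (2014) derived a correction factor for positive-unlabelled data, and Sakai et al. (2021) studied squared-loss mutual information in that setting. Under MAR-C, Theorem 4 of SB gives the factors for filling in 0 and 1:

$$\kappa(0)=\frac{p(1-\pi)}{\pi(1-p)},\qquad \kappa(1)=\frac{n\pi}{(1-\pi)(1-n)}.\tag{2}$$

Their switching rule chooses the larger one. The class prior or the missingness mechanism can be estimated when the classes are distinguishable (du Plessis and Sugiyama 2012; Sportisse et al. 2023; Hirose et al. 2026). Here, that distinguishability is the hypothesis under test.

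We borrow several ideas. Tests that assign scores to categories go back to Cochran (1954) and Armitage (1955). It is classical that the efficiency of a surrogate in a score test is a squared correlation (Lagakos 1988; Tosteson and Tsiatis 1988), and Sect. 3 applies this principle.

Fithian and Ting (2017) learn a test statistic from related independent experiments by a spectral method. They prove efficiency when the average signal strength does not vanish. Li et al. (2021) learn a shared direction while controlling the false discovery rate, and Chakraborty et al. (2026) analyse the asymptotic power of such methods. Hoff (2022) keeps adaptive tests valid by tuning each one on a part of the data that is independent of its own statistic. Algorithm 1 combines the spectral idea with Hoff's device.

What is new, to our knowledge, is the worst-case cost of this adaptation. We give matching bounds for arbitrary dependence between the features, with no assumption on signal strength.

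## 3 Hypothesis testing with a known class probability

### 3.1 Soft surrogates

For $c\in[0,1]$, let $\tilde Y_c$ be $\tilde Y$ with "?" replaced by the number $c$. Its variance is

$$V(c)=pn+pm(1-c)^2+nmc^2 .$$

Let $\bar y_c$ and $\hat V(c)$ be its sample mean and variance. Let $\bar y_{c,x}$ be its mean over the $N_x$ examples with $X_j=x$. We select $X_j$ when

$$Q_j(c)=\frac{\sum_xN_x(\bar y_{c,x}-\bar y_c)^2}{\hat V(c)}>\tau_j .$$

For $c=0$ and $c=1$, this is Pearson's test with the two SB surrogates.

**Theorem 1** (MAR-C: Correction factors) *The test based on $Q_j(c)$ is valid and has correction factor*

$$\kappa(c)=\kappa^*-\frac{pnm\,(c-q)^2}{\pi(1-\pi)V(c)},\qquad\text{where}\quad \kappa^*=1-\frac{mq(1-q)}{\pi(1-\pi)}.\tag{3}$$

*The $G$-test that ignores the unlabelled examples has correction factor*

$$\kappa_L=\frac{pn}{(p+n)\pi(1-\pi)}=\kappa\Big(\frac p{p+n}\Big).\tag{4}$$

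*Proof* See Appendix B.1. □

The three strategies of SB are therefore three guesses of $q$, namely $0$, $1$ and $p/(p+n)$. Each is strictly worse than $c=q$ unless its guess is exactly right.

### 3.2 When to ignore the unlabelled examples

SB conjectured that ignoring the unlabelled examples is the best of their three strategies near MCAR, and that one of the other two is best far from it.

**Corollary 1** (MAR-C: Comparing the three strategies) *Put*

$$\phi_0=1-\sqrt{\frac{n(1-p)}{p+n}},\qquad \phi_1=\sqrt{\frac{p(1-n)}{p+n}} .$$

*Then $p<\phi_0<\frac p{p+n}<\phi_1<1-n$. The most powerful of the three strategies is to use $\tilde Y_0$ if $\pi<\phi_0$, to ignore the unlabelled examples if $\phi_0<\pi<\phi_1$, and to use $\tilde Y_1$ if $\pi>\phi_1$.*

*Proof* By (2) and (4), $\kappa_L/\kappa(0)=(1-\phi_0)^2/(1-\pi)^2$ and $\kappa_L/\kappa(1)=\phi_1^2/\pi^2$. For the ordering, note that $\phi_1$ is the geometric mean of $\frac p{p+n}$ and the larger number $1-n$. Likewise, $1-\phi_0$ is the geometric mean of $\frac n{p+n}$ and the larger number $1-p$. □

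Table 1 evaluates the formulas. Its first two rows are the settings of SB's Fig. 4, and they explain the change of winner seen in those simulations.

**Table 1** Correction factors computed from (2)–(4)

| $p$ | $n$ | $\pi$ | $\kappa(0)$ | $\kappa(1)$ | $\kappa_L$ | $\kappa^*$ |
|---|---|---|---|---|---|---|
| 0.125 | 0.125 | 0.2 | 0.571 | 0.036 | 0.391 | 0.578 |
| 0.05 | 0.15 | 0.2 | 0.211 | 0.044 | 0.234 | 0.238 |
| 0.01 | 0.10 | 0.3 | 0.024 | 0.048 | 0.043 | 0.069 |

### 3.3 The best possible correction factor

**Theorem 2** (MAR-C: Optimality of $\kappa^*$) *Fix $\pi$, $j$ and $\lambda>0$. Consider any procedure that is valid for the laws in $\mathcal P$ with class probability $\pi$. There is a sequence of such laws with $\lambda_j=\lambda$ for all large $N$ and*

$$\liminf_N\beta_j(P_N)\le h_j(\kappa^*\lambda).$$

*In particular, no valid test has a correction factor larger than $\kappa^*$.*

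*Proof* See Appendix B.2. □

## 4 Hypothesis testing without prior knowledge

### 4.1 Counting the lost features

Theorems 1 and 2 make $h_j(\kappa^*\lambda_j)$ the benchmark for power.

**Definition 3** (*Excess false negatives*) The excess of a procedure under $P$ is

$$\Delta_N(P)=\sum_{j:\lambda_j>0}\big[h_j(\kappa^*\lambda_j)-\beta_j(P)\big].$$

One of our lower bounds uses a symmetry condition. Call a sequence in $\mathcal P$ *additive* if

$$P_N(Y=1\mid\mathbf x)=\pi+N^{-1/2}\sum_le_l(x_l)$$

for a fixed $\pi$ and fixed mean-zero functions $e_l$.

**Definition 4** (*Impartial procedure*) A procedure is impartial if, for each $j$, $\beta_j(P_N)-\beta_j(P'_N)\to0$ whenever two additive sequences differ only in $e_j$ and have the same $\lambda_j$.

Thus the power for a feature depends on its own term only through its effect size. It may depend on the other terms in any way. Every test that has a correction factor is impartial.

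### 4.2 Learning the surrogate from the other features

To test $X_j$, we choose the fill-in value that makes the other features look most relevant, after regressing $X_j$ out of them.

Encode each feature by $k_j$ columns $\hat f_j$ with sample mean zero and sample covariance equal to the identity. Stack these into $\hat f$. Let $\hat R$ be the sample covariance of $\hat f$, and let $\hat R_{\cdot j}$ be its $j$th block of columns. Define

$$\mathbf t(c)=\frac1{\sqrt{N\hat V(c)}}\sum_{i=1}^N\hat f(\mathbf x^i)\,\tilde y^i_c .$$

Its $j$th block satisfies $\|\mathbf t_j(c)\|^2=Q_j(c)$. Finally, let $Q_{ll'}(c)$ be the statistic $Q$ for the pair $(X_l,X_{l'})$, treated as a single feature.

> **Algorithm 1**
>
> **Input:** semi-supervised data and a level $\alpha$. For each feature $j$:
>
> 1. If every feature is a function of $X_j$ in the sample, set $\hat c_j=1/2$.
> 2. Otherwise, let $\hat c_j$ be the smallest maximiser over $c\in[0,1]$ of
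> $$J_j(c)=\|\mathbf t(c)-\hat R_{\cdot j}\mathbf t_j(c)\|^2+\frac1{d^2\sqrt N}\sum_{l<l'}Q_{ll'}(c).$$
> 3. Select $X_j$ if $Q_j(\hat c_j)>\tau_j$.

The function $J_j$ is a ratio of two quadratics, so Step 2 has a closed form. Its second term handles laws such as $Y=X_1\oplus X_2$. There the marginal effects vanish, but the interaction can make the residual dependent on $\mathbf t_j$. For such laws the second term dominates and identifies $q$.

**Theorem 3** (MAR-C: Adaptation to the class probability) *Algorithm 1 is valid and impartial. Along every sequence $P_N\in\mathcal P$, and for every $j$:*

1. *If $X_j\perp\!\!\!\perp Y$, then $\beta_j\to\alpha$.*
2. *If $\sum_l\lambda_l\to\infty$, then $\beta_j-h_j(\kappa^*\lambda_j)\to0$.*
3. *If $\lambda_j>0$, then*
$$\beta_j\ \ge\ h_j(\kappa^*\lambda_j)-10\rho\,\frac{I_2(X_j;Y)}{\sum_lI_2(X_l;Y)}-o(1).\tag{5}$$

*Consequently,*

$$\limsup_{N\to\infty}\ \sup_{P\in\mathcal P}\Delta_N(P)\le10\rho .$$

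*Proof* See Appendix B.3. □

By part 2, a single feature with a fixed nonzero effect lets every test attain $\kappa^*$. Part 3 also covers the case where all effects are small. A weak total signal makes $q$ hard to learn, but it leaves little power to lose, and (5) balances the two.

### 4.3 Matching lower bounds

Let $R$ be the population version of $\hat R$. Let $D=\sum_jk_j$ be its dimension and $r$ its rank.

**Theorem 4** (MAR-C: The price of an unknown class probability) *Fix distinct $\pi_0,\pi_1\in[p,1-n]$, and let $\mathcal P'$ consist of the laws in $\mathcal P$ with $\pi\in\{\pi_0,\pi_1\}$. There is a constant $\gamma>0$, depending only on $\alpha,k,p,n,\pi_0,\pi_1$, such that the following hold for every $d$ and every feature distribution.*

1. *Every procedure that is valid on $\mathcal P'$ satisfies*
$$\liminf_N\sup_{P\in\mathcal P'}\Delta_N(P)\ge\gamma D/\sqrt r\ge\gamma\sqrt d.$$
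2. *Every procedure that is valid and impartial on $\mathcal P'$ satisfies*
$$\liminf_N\sup_{P\in\mathcal P'}\Delta_N(P)\ge\gamma\rho.$$
3. *If all tests of a procedure have correction factor $\kappa<\kappa^*$ at $\pi_0$, then*
$$\liminf_N\sup_{P\in\mathcal P'}\Delta_N(P)\ge\gamma'd,$$
*where $\gamma'>0$ depends only on $\alpha$, $k$ and $\kappa/\kappa^*$.*

*Proof* See Appendix B.4. □

Theorem 3 and part 2 show that the minimax excess among valid impartial procedures is of order $\rho$. Narrowing the class probability down to two values does not change this order.

Impartiality is not needed when the largest eigenvalue of $R$ is bounded, or when its nonzero eigenvalues are within a constant factor of each other. In both cases $\rho$ is of order $D/\sqrt r$, so part 1 already matches Theorem 3.

Part 3 applies to the best of the three SB strategies, chosen using the true $\pi$, whenever $q\notin\{0,1,p/(p+n)\}$.

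## 5 Application: Conditional tests for Markov blanket discovery

Markov blanket algorithms test $X\perp\!\!\!\perp Y\mid\mathbf Z$, where $\mathbf Z$ is the current candidate blanket. Fix the laws of $(X,\mathbf Z)$ and of $(\mathbf Z,Y,\tilde Y)$, with all $P(x,\mathbf z)>0$. Assume that the probabilities $\pi_{\mathbf z}=P(Y=1\mid\mathbf z)$ and the labelling rates $\eta_y=P(\tilde Y\ne\,?\mid Y=y)$ lie in $(0,1)$.

A subscript $\mathbf z$ denotes a quantity computed within a stratum. In particular, $p_{\mathbf z}=\eta_1\pi_{\mathbf z}$ and $n_{\mathbf z}=\eta_0(1-\pi_{\mathbf z})$. We estimate $q_{\mathbf z}$ by moment matching, as is standard under label shift (Lipton et al. 2018). Let $(\hat a,\hat b)$ minimise $\sum_{\mathbf z}(a\hat p_{\mathbf z}+b\hat n_{\mathbf z}-1)^2$, and set $\hat q_{\mathbf z}=(\hat a-1)\hat p_{\mathbf z}/\hat m_{\mathbf z}$, clipped to $[0,1]$.

**Theorem 5** (MAR-C: Conditional tests) *Suppose that $2NP(\mathbf z)I_2(X;Y\mid\mathbf Z=\mathbf z)\to\lambda_{\mathbf z}<\infty$ for all $\mathbf z$.*

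1. *For fixed values $c_{\mathbf z}$, the statistic $\sum_{\mathbf z}Q_{\mathbf z}(c_{\mathbf z})$ is asymptotically $\chi^2$ with $(|\mathcal X|-1)|\mathcal Z|$ degrees of freedom and non-centrality $\sum_{\mathbf z}\kappa_{\mathbf z}(c_{\mathbf z})\lambda_{\mathbf z}$.*
2. *If $\mathbf Z$ is not independent of $Y$, the same holds with $c_{\mathbf z}=\hat q_{\mathbf z}$, and the non-centrality is*
$$\sum_{\mathbf z}\kappa^*_{\mathbf z}\lambda_{\mathbf z}\ \ge\ \min(\eta_0,\eta_1)\sum_{\mathbf z}\lambda_{\mathbf z}.$$

*Proof* See Appendix B.5. □

Theorem 7 of SB states that the factors (2) carry over unchanged to conditional tests. Its proof applies a small-effect approximation to the dependence between $\mathbf Z$ and $Y$, and the conclusion can fail when that dependence is strong.

For example, take $\eta_0=\eta_1=1/4$ and $\pi=0.4$. The switching rule chooses $\tilde Y_0$, with $\kappa(0)=1/6$. If $X$ matters only in a stratum with $\pi_{\mathbf z}=0.99$, the actual factor is $1/301$. The test in part 2 has factor $1/4$ and needs no prior knowledge. The ratio between the two is unbounded as $\pi_{\mathbf z}\to1$.

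## 6 Conclusions and future work

### 6.1 Summary of contributions

1. The optimal correction factor under MAR-C is $\kappa^*$. The three earlier strategies correspond to three fill-in values, and Corollary 1 says exactly when each is best.
2. Without prior knowledge, Algorithm 1 loses at most $10\rho$ features relative to the optimal test.
3. This order is optimal among valid impartial procedures for every feature distribution, and among all valid procedures for weakly dependent features.

### 6.2 Future work

**Finite samples** Our results take $N\to\infty$ before $d$ grows, and we report no experiments. Bounds for $d\gg N$ and sharp constants remain open.

**Strongly redundant features** A procedure that is not impartial can use correlated features to guess the direction of an effect. Our lower bound for such procedures is $\gamma D/\sqrt r$, which can be much smaller than $\rho$. We have not determined their minimax excess in that case.

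## A Orthonormal coordinates for surrogate tests

**Features.** Let $f_j$ be a vector of $k_j$ functions of $X_j$ with mean zero and identity covariance. Stack these into $f$, so that $R=E[ff^\top]$. Put $Y^\circ=(Y-\pi)/\sqrt{\pi(1-\pi)}$ and $\delta=E[fY^\circ]$. Parseval's identity gives $2I_2(X_j;Y)=\|\delta_j\|^2$ and $2I_2(X_j;X_l)=\|R_{jl}\|_F^2$. Hence $\rho=\|R\|_F$.

**Labels.** Summing over the three pairs of values of $\tilde Y$ gives

$$C(c,c'):=\operatorname{Cov}(\tilde Y_c,\tilde Y_{c'})=pn+pm(1-c)(1-c')+nm\,cc'.$$

Lagrange's identity and $p+n+m=1$ then give

$$V(c)V(c')-C(c,c')^2=pnm(c-c')^2.\tag{6}$$

Let $g(\tilde Y)\in\mathbb R^2$ have mean zero and identity covariance. The standardised version of $\tilde Y_c$ equals $u(c)^\top g$ for a unit vector $u(c)$, which is continuous in $c$. By (6), distinct values of $c$ give non-parallel vectors. Since $V\le1/4$,

$$u(c)^\top u(c')\ge4pn>0.\tag{7}$$

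Thus $u([0,1])$ is an arc shorter than a quarter circle. Put $v=u(q)$.

**The signal has rank one.** We have $E[Y\mid\tilde Y]=\tilde Y_q$. The law of total variance gives $V(q)=\pi(1-\pi)\kappa^*$, so $\kappa^*\ge4pn$ and

$$E[Y^\circ\mid\tilde Y]=\sqrt{\kappa^*}\,v^\top g.\tag{8}$$

Because $Y$ is binary, $E[f\mid Y]=\delta Y^\circ$. MAR-C now gives

$$\sqrt N\,E[fg^\top]=\mu v^\top,\qquad\text{where}\quad \mu=\sqrt{N\kappa^*}\,\delta,\quad\|\mu_j\|^2=\kappa^*\lambda_j .$$

**Sample versions.** With probability tending to one, all values of $(\mathbf X)$ and of $\tilde Y$ that have positive probability occur in the sample. We work on this event. Our statistics do not depend on the choice of orthonormal encoding, so we take $\hat f_j=\hat C_j^{-1/2}(f_j-\bar f_j)$, where $\hat C_j$ is the sample covariance of $f_j$.

Put $\hat U=N^{-1/2}\sum_i\hat f(\mathbf x^i)g(\tilde y^i)^\top$. Then $\mathbf t(c)=\hat U\hat u(c)$, where $\hat u(c)=u(c)\sqrt{V(c)/\hat V(c)}$ converges to $u(c)$ in probability, uniformly in $c$.

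The functions $f$ and $g$ are fixed and bounded. Hence $\hat C_j-I$, $\hat R-R$, $\bar f$ and $\bar g$ are $O_P(N^{-1/2})$, while $\|\mu\|=O(\sqrt N)$. Along any sequence in $\mathcal P$ it follows that

$$\hat U=\mu v^\top+O_P(1).\tag{9}$$

If $\mu_j$ is bounded, then $\hat U_j=N^{-1/2}\sum_if_jg^\top+o_P(1)$. Also $I_2(X_j;Y)\to0$, so the law of $(X_j,\tilde Y)$ tends to the product of its margins. When $\mu_j$ and $v$ converge, the central limit theorem for bounded triangular arrays gives

$$\hat U_j\Rightarrow\mu_jv^\top+E_j,\tag{10}$$

where $E_j$ has independent $N(0,1)$ entries.

To prove a limit statement, it suffices to show that every subsequence has a further subsequence on which it holds. We therefore assume below that bounded parameters converge, and use the same symbols for their limits.

## B Proofs

### B.1 Theorem 1

By (10), $Q_j(c)$ is asymptotically $\chi^2_{k_j}$ with non-centrality $\kappa^*\lambda_j(u(c)^\top v)^2$. By (6),

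$$\kappa^*(u(c)^\top v)^2=\frac{C(c,q)^2}{\pi(1-\pi)V(c)}=\kappa(c).$$

Taking $\lambda_j=0$ gives validity.

For the test on the labelled set, write

$$2I_2(X_j;Y)=\pi(1-\pi)\sum_x\frac{(P(x\mid Y=1)-P(x\mid Y=0))^2}{P(x)}.$$

Among labelled examples, the class-conditional laws are unchanged and the class probability is $q_L=p/(p+n)$. When $\lambda_j$ is bounded, both class-conditional laws tend to $P(x)$, and so does the labelled marginal. The labelled sample has size $N(p+n)(1+o_P(1))$. The non-centrality is therefore

$$\frac{(p+n)q_L(1-q_L)}{\pi(1-\pi)}\lambda_j+o(1)=\kappa_L\lambda_j+o(1).$$

Finally, $C(q_L,c)=pn/(p+n)$ for every $c$, which gives $\kappa(q_L)=\kappa_L$. □

### B.2 Theorem 2

**Reduction to a Gaussian experiment.** Let $F(\mathbf X)\in\mathbb R^r$ be an orthonormal basis for the span of the coordinates of $f$. Write $f_j=A_j^\top F$ and $A=[A_1,\dots,A_d]$. Then $A_j^\top A_j=I$ and $R=A^\top A$. For $\xi\in\mathbb R^r$, consider

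$$P_N(Y=1\mid\mathbf x)=\pi+\sqrt{\frac{\pi(1-\pi)}{N\kappa^*}}\;\xi^\top F(\mathbf x),$$

with labelling rates $p/\pi$ for positives and $n/(1-\pi)$ for negatives. For large $N$ this is an additive sequence in $\mathcal P$, and it has $\mu_j=A_j^\top\xi$.

Let $P_0$ be the product of the laws of $\mathbf X$ and $\tilde Y$. It does not depend on $\pi$. By (8), one observation has density $1+N^{-1/2}(\xi^\top F)(v^\top g)$ with respect to $P_0$. Under $P_0$, the log-likelihood ratio of the sample is therefore

$$\xi^\top G_Nv-\tfrac12\|\xi\|^2+o_P(1),\qquad G_N=N^{-1/2}\sum_iF(\mathbf x^i)g(\tilde y^i)^\top,$$

and $G_N$ converges in law to a standard Gaussian $r\times2$ matrix $G$.

Every subsequence has a further subsequence on which $G_N$ and the $d$ test functions converge jointly in law under $P_0$. Let $\Psi_j(G)\in[0,1]$ be the conditional expectation of the $j$th limiting test given $G$. By Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), on this subsequence and for all $\xi$ and $\pi$,

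$$\beta_j(P_N)\to E\big[\Psi_j(G)e^{\xi^\top Gv-\|\xi\|^2/2}\big].$$

The limit is the power of $\Psi_j$ when $G$ has mean $\xi v^\top$.

Fix $j$ and complete $A_j$ to an orthogonal matrix $[A_j,A_j^\perp]$. Put $U=A_j^\top G$ and $W=A_j^{\perp\top}G$, where $W$ may be empty. These are independent, with means $\mu_jv^\top$ and $\xi'v^\top$, where $\xi'=A_j^{\perp\top}\xi$. Denote the limiting power by $B_v(\mu_j,\xi')$. If $\mu_j=0$ then $X_j\perp\!\!\!\perp Y$, so validity gives $B_v(0,\xi')\le\alpha$.

**A quantitative Neyman–Pearson inequality.** Let $\bar B_v(s,\xi')$ be the average of $B_v$ over the sphere $\|\mu_j\|^2=s$. The averaged likelihood ratio against $\mu_j=0$ is $\ell_s(\|Uv\|^2)$, where

$$\ell_s(x)=e^{-s/2}E\cosh(\sqrt{sx}\,\omega_1)$$

and $\omega$ is uniform on the unit sphere of $\mathbb R^{k_j}$. This power series in $x$ has nonnegative coefficients. Its derivative on $[0,\infty)$ is thus at least its linear coefficient, $se^{-s/2}/(2k_j)$.

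Let $\psi_v=\mathbb 1\{\|Uv\|^2>\tau_j\}$, and let $E_{0,\xi',v}$ denote expectation when $\mu_j=0$. Since $E_{0,\xi',v}(\psi_v-\Psi_j)\ge0$,

$$\begin{aligned}h_j(s)-\bar B_v(s,\xi')&\ge E_{0,\xi',v}\big[(\psi_v-\Psi_j)\big(\ell_s(\|Uv\|^2)-\ell_s(\tau_j)\big)\big]\\&\ge\frac{se^{-s/2}}{2k}\,E_{0,\xi',v}\Big[|\psi_v-\Psi_j|\cdot\big|\|Uv\|^2-\tau_j\big|\Big].\end{aligned}\tag{11}$$

The second step holds because the two factors on the first line never have opposite signs.

Take $s=\kappa^*\lambda$ and $\xi'=0$. The right side of (11) is nonnegative, so some point of the sphere has limiting power at most $h_j(\kappa^*\lambda)$. □

### B.3 Theorem 3

Fix $j$ and a sequence in $\mathcal P$. Put

$$\Sigma=R-R_{\cdot j}R_{\cdot j}^\top,\qquad \nu=\mu-R_{\cdot j}\mu_j .$$

The matrix $\Sigma$ is the covariance of $f-R_{\cdot j}f_j$, so $0\preceq\Sigma\preceq R$ and $R_{\cdot j}R_{\cdot j}^\top\preceq R$. Hence

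$$\|\Sigma\|_{\rm op}\le\|\Sigma\|_F\le\rho,\qquad\|R_{\cdot j}\mu_j\|^2\le\rho\|\mu_j\|^2.\tag{12}$$

Also, $\Sigma=0$ exactly when every feature is a function of $X_j$. With probability tending to one, the algorithm therefore uses Step 1 if and only if $\Sigma=0$.

Apply (9) to all pairs of features and stack the results, obtaining $\hat U^+=\mu^+v^\top+O_P(1)$. Put $\varepsilon_N=1/(d^2\sqrt N)$, $b=\varepsilon_N\|\mu^+\|^2$ and $\hat W=\hat U-\hat R_{\cdot j}\hat U_j$. Then $J_j(c)=\hat u(c)^\top\hat M\hat u(c)$, where

$$\hat M=\hat W^\top\hat W+\varepsilon_N\hat U^{+\top}\hat U^+=\hat W^\top\hat W+b\,vv^\top+o_P(1+b).\tag{13}$$

Let $L=\|\nu\|^2+b$. After passing to a subsequence, one of four cases holds.

**Case 1: $\|\mu_j\|\to\infty$.** By (7) and (9), $\min_cQ_j(c)\to\infty$ in probability. Both $\beta_j$ and $h_j(\kappa^*\lambda_j)$ tend to 1.

In the remaining cases, $\mu_j$ converges.

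**Case 2: $\Sigma=0$.** The test uses $c=1/2$, so it is valid and impartial by Theorem 1, with limiting size $\alpha$. Here $\nu=0$, and (12) gives $\|\mu\|^2\le\rho\|\mu_j\|^2$. Thus (5) is trivial, and the hypothesis of part 2 cannot hold.

**Case 3: $\Sigma\ne0$ and $L\to\infty$.** We have $\hat W=\nu v^\top+O_P(1)$, so (13) gives $\hat M/L\to vv^\top$ in probability. The function $(u(c)^\top v)^2$ has its unique maximum at $q$. Hence $\hat c_j\to q$ in probability, and (10) gives $\beta_j\to h_j(\|\mu_j\|^2)$.

Cases 1 and 3 have no loss of power, and together they prove part 2.

**Case 4: $\Sigma\neq0$, and $\mu$ and $b$ converge.** We proceed in three steps.

*Step 1: the limiting power.* Since $\|\mu^+\|^2=O(\sqrt N)$, we have $I_2((X_l,X_{l'});Y)\to0$ for every pair. Each pair of features is thus asymptotically independent of $\tilde Y$. The covariances of the entries of $fg^\top$ involve at most two features at a time. The central limit theorem therefore gives

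$$\hat U\Rightarrow U=\mu v^\top+E,$$

where the two columns of $E$ are independent $N(0,R)$ vectors.

The matrix $W=U-R_{\cdot j}U_j$ is uncorrelated with $U_j$, and hence independent of it. It has mean $\nu v^\top$ and independent columns with covariance $\Sigma$. Jointly with $\hat U_j$, we have $\hat M\Rightarrow M=W^\top W+bvv^\top$.

On the unit circle, $u^\top Mu$ is a constant plus a sinusoid in twice the angle of $u$. On an arc shorter than a quarter circle, it has a unique maximiser unless the two endpoints tie. Given $Wu(1)$, the vector $Wu(0)$ is Gaussian with covariance a positive multiple of $\Sigma\ne0$. Its squared norm then has no atoms, so a tie has probability zero.

Let $\theta$ be the angle from $v$ to the maximiser. It is a function of $W$, so it is independent of $U_j$. The continuous mapping theorem gives

$$\beta_j\to E\,h_j(\|\mu_j\|^2\cos^2\theta).\tag{14}$$

For $\mu_j=0$ this equals $\alpha$, which completes the proof of part 1.

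Along an additive sequence, $\mu$ and $\mu^+$ are constant and $b\to0$. Changing $e_j$ adds a vector of the form $R_{\cdot j}a$ to $\mu$, and hence adds $a$ to $\mu_j$. This leaves $\nu$ unchanged, and with it the law of $\theta$. So (14) also proves impartiality.

*Step 2: the angular error.* Suppose $\nu\neq0$. In the orthonormal basis $(v,v^\perp)$, write $W=[\nu+\epsilon_1,\ \epsilon_2]$, where $\epsilon_1,\epsilon_2$ are independent $N(0,\Sigma)$. Put

$$\zeta=(M_{11}-M_{22},\,2M_{12})=\big(\|\nu+\epsilon_1\|^2+b-\|\epsilon_2\|^2,\ \ 2(\nu+\epsilon_1)^\top\epsilon_2\big).$$

Then $E\zeta=(L,0)$, and each coordinate has variance $4\nu^\top\Sigma\nu+4\|\Sigma\|_F^2$. By (12),

$$E\|\zeta-E\zeta\|^2\le8(\rho L+\rho^2).$$

At angle $\vartheta$, the objective equals a constant plus $\frac12\zeta\cdot(\cos2\vartheta,\sin2\vartheta)$. The angle 0 lies in the arc, so $\zeta\cdot(\cos2\theta-1,\sin2\theta)\ge0$. The second vector has length $2|\sin\theta|$, and its inner product with $E\zeta$ is $-2L\sin^2\theta$. By Cauchy–Schwarz,

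$$L|\sin\theta|\le\|\zeta-E\zeta\|.$$

With $x=\rho/L$, we conclude that

$$E\sin^2\theta\le\min(1,\,8x+8x^2)\le9x\le\frac{9\rho}{\|\nu\|^2}.\tag{15}$$

*Step 3: the loss of power.* Write $h_j(\lambda)$ as a Poisson$(\lambda/2)$ mixture of the increasing sequence $\Pr\{\chi^2_{k_j+2i}>\tau_j\}$, $i\ge0$. Differentiating shows that $0<h_j'\le1/2$.

If the limit $\mu$ is zero, (14) shows that there is no loss. If $10\rho\|\mu_j\|^2\ge\|\mu\|^2>0$, then (5) is trivial. Otherwise, (12) gives

$$\|\nu\|^2\ge(1-10^{-1/2})^2\|\mu\|^2\ge0.45\,\|\mu\|^2 .$$

By (14) and (15), the limiting loss of power is at most

$$\tfrac12\|\mu_j\|^2E\sin^2\theta\le\frac{4.5\,\rho\|\mu_j\|^2}{0.45\,\|\mu\|^2}=10\rho\,\frac{\|\mu_j\|^2}{\|\mu\|^2}.$$

Since $\|\mu_l\|^2=\kappa^*\lambda_l$ for every $l$, this is (5).

Finally, choose $P_N$ within $1/N$ of the supremum of $\Delta_N$. Along any subsequence on which the set of relevant features is constant, summing (5) over that set gives $\Delta_N(P_N)\le10\rho+o(1)$. There are finitely many such sets, so the last claim follows. □

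### B.4 Theorem 4

Take a subsequence attaining the lower limit, and refine it as in Appendix B.2. On it, $\Delta_N$ converges for each fixed $(\xi,\pi)$. The lower limit is therefore at least the average of these limits under any prior on $(\xi,\pi)$. We use a prior whose signal is too weak to detect reliably, as in minimax detection theory (Ingster and Suslina 2003).

**The prior for parts 1 and 2.** Let $v_0,v_1$ be the non-parallel directions corresponding to $\pi_0,\pi_1$. Choose one of them uniformly at random. Independently, draw $\xi\sim N(0,\Gamma)$, where

$$\Gamma=\frac{I_r}{2\sqrt r}\quad\text{for part 1},\qquad\Gamma=\frac{AA^\top}{2\rho}\quad\text{for part 2}.$$

In both cases $\|\Gamma\|_F=1/2$, and every feature is relevant almost surely. Put $\sigma_j^2=E\|\mu_j\|^2=\operatorname{tr}(A_j^\top\Gamma A_j)\le k/2$. Then

$$\sum_j\sigma_j^2=\operatorname{tr}(\Gamma AA^\top)=\begin{cases}D/(2\sqrt r)&\text{in part 1,}\\ \rho/2&\text{in part 2.}\end{cases}\tag{16}$$

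The prior average of $B_v$ equals that of $\bar B_v$. In part 1 this holds because $\mu_j$ is spherically symmetric and independent of $\xi'$. In part 2, changing $\mu_j$ with $\xi'$ fixed changes only the term $e_j$, so impartiality gives $B_v=\bar B_v$. We may therefore apply (11) in both parts.

**The two directions are hard to distinguish.** Given $v_i$, and averaging over $\xi$, the vectors $Gv_i$ and $Gv_i^\perp$ are independent, with laws $N(0,I+\Gamma)$ and $N(0,I)$. The Kullback–Leibler divergence of this law from the standard Gaussian law is

$$\tfrac12\big[\operatorname{tr}\Gamma-\log\det(I+\Gamma)\big]\le\tfrac14\|\Gamma\|_F^2=\tfrac1{16}.$$

By Pinsker's inequality and the triangle inequality, the two laws of $G$ are within total variation distance $1/2$. The same holds for the two laws of $W$.

**No test suits both directions.** Fix $j$, take $U,W$ as in Appendix B.2, and define

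$$w(U)=\mathbb 1\{\psi_{v_0}\ne\psi_{v_1}\}\,\min_{i=0,1}\big|\|Uv_i\|^2-\tau_j\big| .$$

Let $E_U$ denote integration over a standard Gaussian $U$, and put $\bar w=E_Uw(U)$. This number is positive because $v_0$ and $v_1$ are not parallel. It depends only on $\alpha$, $k_j$ and their angle. Define

$$H_i(W)=\frac1{\bar w}\,E_U\big[\,|\psi_{v_i}(U)-\Psi_j(U,W)|\,w(U)\big].$$

Wherever $w>0$, one of $\psi_{v_0},\psi_{v_1}$ is 0 and the other is 1. Hence $H_i\geq 0$ and $H_0+H_1=1$. Write $E_i$ for expectation over the prior and the data given $v_i$. The total variation bound gives

$$E_0H_0(W)+E_1H_1(W)\ge\tfrac12.\tag{17}$$

**The loss for one feature.** Let $s=\|\mu_j\|^2$ and $\mathcal E=\{\sigma_j^2/(100k)\le s\le5k\}$. The covariance of $\mu_j$ has an eigenvalue of at least $\sigma_j^2/k$. The lower inequality therefore fails with probability at most $\Pr\{|N(0,1)|<0.1\}<0.1$. By Markov's inequality, the upper one fails with probability at most $0.1$. Together with (17), this gives

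$$\sum_{i=0,1}E_i[\mathbb 1_{\mathcal E}H_i(W)]\ge0.5-2(0.2)=0.1 .$$

The law of $W$ given $\xi$ does not depend on $\mu_j$. So (11) yields

$$\frac12\sum_{i=0,1}E_i\big[h_j(s)-\bar B_{v_i}(s,\xi')\big]\ \ge\ \frac{\bar w}{4k}\sum_{i=0,1}E_i\big[se^{-s/2}H_i(W)\big]\ \ge\ \frac{\bar w\,e^{-5k/2}}{4000\,k^2}\,\sigma_j^2 .$$

Replace $\bar w$ by its minimum over $1\le k_j\le k$, sum over $j$, and apply (16). This proves parts 1 and 2. The bound $D/\sqrt r\ge\sqrt d$ follows from $r\le D$ and $d\le D$.

**Part 3.** Take $\pi=\pi_0$ and $\xi\sim N(0,I_r)$, so that $s=\|\mu_j\|^2\sim\chi^2_{k_j}$. Feature $j$ contributes $E[h_j(s)-h_j(s\kappa/\kappa^*)]$ to the average limiting excess. This is positive because $h_j$ is strictly increasing. Let $\gamma'$ be its minimum over $1\le k_j\le k$. □

### B.5 Theorem 5

Given the observed values of $\mathbf Z$, the strata are independent MAR-C samples of sizes $NP(\mathbf z)(1+o_P(1))$. Applying the limit in Appendix B.1 to each stratum and summing proves part 1.

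For part 2, note that $p_{\mathbf z}/\eta_1+n_{\mathbf z}/\eta_0=1$ for every $\mathbf z$. Since $\pi_{\mathbf z}$ is not constant, the vectors $(p_{\mathbf z},n_{\mathbf z})$ span $\mathbb R^2$. Hence $(\hat a,\hat b)\to(1/\eta_1,1/\eta_0)$ and $\hat q_{\mathbf z}\to q_{\mathbf z}$ in probability.

Within a stratum, $Q_{\mathbf z}(c)=\|\hat U_{\mathbf z}\hat u_{\mathbf z}(c)\|^2$ with $\hat U_{\mathbf z}=O_P(1)$. It follows that $Q_{\mathbf z}(\hat q_{\mathbf z})-Q_{\mathbf z}(q_{\mathbf z})\to0$ in probability, and part 1 applies with $c_{\mathbf z}=q_{\mathbf z}$.

Finally, substitution in (3) gives

$$\kappa^*_{\mathbf z}=1-\frac{(1-\eta_0)(1-\eta_1)}{m_{\mathbf z}}=q_{\mathbf z}\eta_0+(1-q_{\mathbf z})\eta_1\ge\min(\eta_0,\eta_1).\qquad\square$$
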